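# When Are Profile Hidden Markov Models Generically Identifiable?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A profile Hidden Markov Model (HMM) describes a family of molecular sequences by a distribution on finite strings, and its parameters can be learned only if that distribution determines them. Pattabiraman and Warnow gave an identifiability criterion for profile HMMs without deletion states. They also showed that the standard model, which has deletion states, fails to be identifiable with one match state, and asked what can be identified when there are more. We extend their criterion to the standard model. As in their work, all insertion states share one emission distribution. We call a model *identifiable* if no other model of the same architecture, with at most as many match states, has the same distribution. For every fixed choice of emissions, we prove that the standard model is identifiable for almost all transition probabilities if and only if it has at least two match states and none of them emits the insertion distribution. When the match and insertion distributions are pairwise distinct and one explicit equality is avoided in each column, we list all equivalent models of the same size and give a sharp Fibonacci bound on their number. For the core Plan 7 architecture, if no match state emits the insertion distribution, we prove identifiability outside one explicit family of coincidences.

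## CCS CONCEPTS

• **Applied computing → Molecular sequence analysis**

## KEYWORDS

Profile Hidden Markov Models, generic identifiability, deletion states, Plan 7

## 1 INTRODUCTION

Profile Hidden Markov Models [4, 5, 7] are a basic tool for aligning and classifying biological sequences. A profile HMM has a match state for each position of a sequence family, insertion states that add letters between positions, and silent deletion states that skip positions. Its fitted parameters are commonly read as statements about conservation and about the frequency of gaps. This reading presumes that the distribution on sequences determines the parameters.

Identifiability of general HMMs is well studied. Petrie [10] and Allman, Matias, and Rhodes [1] proved identifiability for generic parameters. Ito, Amari, and Kobayashi [6] described equivalent models through linear changes of coordinates, and Weiss and Nadler [12] treated models in which two states have the same emissions. Zubia and Jansen [13] recently studied the complexity of deciding identifiability. These results do not say which profile HMMs are identifiable. In a profile HMM most transitions are absent and all insertion states emit alike, so the model is far from generic among HMMs.

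The closest work is that of Pattabiraman and Warnow [8, 9]; our comparisons refer to the conference version [8]. Their main theorem concerns models with no deletion states and a known insertion distribution. Its criterion for identifiability is that no match state emits the insertion distribution. For the standard model with one match state, they exhibited two parameter choices with the same distribution and determined several parameters that can still be recovered. They left open partial identifiability of the standard model with an unknown number of match states.

In this paper, we allow deletion states, any number $n$ of match states, and an unknown common insertion distribution. A model is compared with all models of its architecture having at most $n$ match states; we show that some such restriction is necessary. Our main result, Theorem 2.5, is that the standard model is identifiable for almost all transition probabilities exactly when the criterion of [8] holds and $n\ge2$. The emissions need not be generic: match states may repeat a distribution, and the alphabet may be binary. Thus the one-match-state model studied in [8] is the exceptional size. Theorem 2.6 addresses partial identifiability and, under explicit nondegeneracy conditions, lists all equivalent models. Theorem 2.7 gives a sufficient condition for identifiability in the core of the Plan 7 architecture used by HMMER [5]. We end with consistent estimation and the cases that remain open.

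## 2 RESULTS

### 2.1 Preliminary material and notation

Fix a finite alphabet $\Sigma$ with at least two letters. A profile HMM with $n\ge1$ match states has *columns* $0,\dots,n$. Column $i$ contains the states $M_i,I_i,D_i$, and each of these has edges to $M_{i+1},I_i,D_{i+1}$. The states $D_0$ and $D_{n+1}$ are absent, and $M_0$ and $M_{n+1}$ are the silent begin and end states. For $1\le j\le n$, the state $M_j$ emits a letter with distribution $p_j$, and $D_j$ is silent. Every insertion state emits with distribution $q$.

Let $a_i^{XY}$ be the probability of moving from the state of type $X$ in column $i$ to its successor of type $Y$, and put $r_i=a_i^{II}$. In a *standard* model, all these probabilities are positive. They range over a product of open simplices, and "almost every" refers to Lebesgue measure on this product. In a *Plan 7* model, the edges of types $ID$ and $DI$ are removed and the others have positive probability. We consider only this core architecture, without the flanking states and local alignment edges of HMMER.

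Two models are *equivalent* if they define the same distribution on $\Sigma^*$. A model with $n$ match states is *identifiable* if no other model of its architecture with at most $n$ match states is equivalent to it. The competing model may have any emissions, including a different $q$. A model is *informative* if $p_j\ne q$ for every $j$. Primes mark quantities that belong to a second model.

**Transfer matrices.** For $X,Y\in\{M,D\}$, let $A_i^{XY}=a_i^{XY}$ and $B_i^{XY}=a_i^{XI}a_i^{IY}$. Summing over the visits to $I_i$, with the variable $t$ marking each inserted letter, gives

$$T_i(t)=A_i+\frac{t}{1-r_it}B_i,\qquad T_i^{XY}(t)=A_i^{XY}\,\frac{1-z_i^{XY}t}{1-r_it},\qquad z_i^{XY}=r_i-\frac{B_i^{XY}}{A_i^{XY}}. \tag{1}$$

The matrix $T_0$ has only the row $M$, the matrix $T_n$ has only the column $M$, and the others are $2\times2$. Write $\phi_i=T_i^{MM}$ and $z_i=z_i^{MM}$, and note that $z_i<r_i$. Column $i$ is *geometric* if $z_i=0$, that is, if

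$$a_i^{MM}a_i^{II}=a_i^{MI}a_i^{IM}.$$

We treat letters as noncommuting variables and identify a distribution $p$ on $\Sigma$ with the linear form $\sum_a p(a)a$. The distribution of the model is then the formal series

$$F=\sum_{w\in\Sigma^*}\mathbb P[w]\,w=T_0(q)\operatorname{diag}(p_1,1)\,T_1(q)\cdots\operatorname{diag}(p_n,1)\,T_n(q). \tag{2}$$

To construct models, it is convenient to ignore normalization. A *positive system* is a sequence $T_0,\dots,T_n$ of the above shapes and of the form (1), in which $0<r_i<1$, the matrices $A_i,B_i$ have positive entries, and $B_i$ has rank one.

**Lemma 2.1.** *Given a positive system, put $h_{n+1}=1$ and $h_i=T_i(1)h_{i+1}$. There is exactly one choice of standard transition probabilities with transfer matrices $\operatorname{diag}(h_i)^{-1}T_i\operatorname{diag}(h_{i+1})$. This rescaling preserves every $r_i$ and $z_i^{XY}$, and divides the product in (2) by the scalar $h_0$.*

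*Proof.* The rescaled matrices form a positive system with $T_i(1)\mathbf 1=\mathbf 1$, and they determine $A_i,B_i,r_i$. There is a unique factorization $B_i=bc^{\mathsf T}$ with $c^{\mathsf T}\mathbf 1=1-r_i$. Both vectors are positive, and $A_i\mathbf 1+b=\mathbf 1$. Hence $b$ and $c$ give the probabilities of entering and leaving $I_i$. Each entry of $T_i$ is multiplied by a constant, and the diagonal factors telescope in (2). □

In particular, any numbers $r_i\in(0,1)$ and $z_i^{XY}<r_i$ occur in a standard model: take $B_i^{XY}=1$ and $A_i^{XY}=1/(r_i-z_i^{XY})$, and rescale.

The next result explains the bound on the size of a competing model. Without deletion states no bound is needed, because $n$ is the length of the shortest possible string [8].

**Proposition 2.2.** *Every standard model with $n$ match states is equivalent to a standard model with $n+1$ match states, the first of which emits $q$.*

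*Proof.* For a vector $v$ indexed by $(M_1,D_1,I_0)$, let $F_v$ be the corresponding linear combination of the series generated on entering these states. Let $\beta$ and $\iota$ be the transition vectors of $M_0$ and $I_0$, and let $e=(0,0,1)$. Then $F_\beta=F$ and $F_e=qF_\iota$.

Replace the begin state by new states $M^*$ and $D^*$, where $M^*$ emits $q$. Give them the transition vectors $(\iota-\eta\beta)/(1-\eta)$ and $(\beta-\eta e)/(1-\eta)$, which are positive for small $\eta>0$. Add a new begin state and an insertion state $I^*$, both moving to $(M^*,D^*,I^*)$ with probabilities $(\eta-\eta^2,\,1-\eta,\,\eta^2)$. The result is a standard model, and its series satisfies

$$F'=\eta q(F_\iota-\eta F)+(F-\eta qF_\iota)+\eta^2qF'.$$

Thus $(1-\eta^2q)(F'-F)=0$, and $F'=F$. □

**Paths between match states.** The following matrices are upper triangular, with rows and columns indexed by $0,\dots,n$; the coordinate vectors are $e_0,\dots,e_n$. Define $G(t)$ by

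$$G_{ii}=\phi_i,\qquad G_{ik}=T_i^{MD}\,T_{i+1}^{DD}\cdots T_{k-1}^{DD}\,T_k^{DM}\quad(i<k). \tag{3}$$

The entry $G_{ik}$ sums the paths from $M_i$ to $M_{k+1}$ that meet no match state in between. Hence each row of $G(1)$ sums to one. By (1), $G$ has a finite limit as $t\to\infty$.

Put $u_j=p_j-q$. Let $Z$ and $U$ have entries $Z_{j-1,j}=1$ and $U_{j-1,j}=u_j$, with zeros elsewhere, and put

$$H(t)=(G(t)^{-1}-tZ)^{-1}. \tag{4}$$

The diagonal entries of $H$ are the $\phi_i$. Let $R_i$ be the series generated after leaving $M_i$. Conditioning on the next match state gives $R=G(q)\big(e_n+(qZ+U)R\big)$, or equivalently $R=H(q)(e_n+UR)$. Since $H(q)U$ is strictly upper triangular,

$$F=\sum_{k=0}^n e_0^{\mathsf T}\big(H(q)U\big)^kH(q)\,e_n. \tag{5}$$

### 2.2 Comparing equivalent models

We first relate the matrices $G$ of two equivalent models. The argument adapts the classical proof that minimal linear representations of a series are conjugate [3, 11]; see [6] for HMMs. We apply it to (5), so the HMM itself need not be a minimal representation. Below, $\bar S$ denotes the block of $S$ on the indices $1,\dots,n$, and $\bar L$ denotes the block of $L$ on $0,\dots,n-1$.

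**Lemma 2.3.** *Let $\theta$ be an informative standard or Plan 7 model with $n$ match states. Let $\theta'$ be an equivalent model of the same architecture that is informative or has at most $n$ match states. Then $\theta'$ is informative, $n'=n$, and $q'=q$. There are invertible upper triangular real matrices $S,L$, with $e_0^{\mathsf T}S=e_0^{\mathsf T}$ and $Le_n=e_n$, such that $\tilde G=S^{-1}G'L^{-1}$ and $E=Z-LZS$ satisfy*

$$U=LU'S,\qquad \tilde G-G=t\,GE\tilde G. \tag{6}$$

*Moreover:*

*(a) $\tilde G_{ii}=\phi_i$, $r_i'=r_i$, $z_i'=z_i$, and $u_j=(1-E_{j-1,j})u_j'$.*

*(b) If neither column $j-1$ nor column $j$ is geometric, then $E_{j-1,j}=0$. If no column is geometric, then $E=0$.*

*(c) If $E=0$, then $G'=SGL$ and $\bar L\bar S=I$. If also $L$ is diagonal, then $G'=G$ and $U'=U$.*

*Proof.* At most $n$ letters of a string come from match states. Conditional on the length being $\ell$, the expected letter frequencies therefore tend to $q$ as $\ell\to\infty$. Hence $q'=q$.

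Choose a basis $v_1,\dots,v_{|\Sigma|-1}$ of the linear forms with coefficient sum zero, such that every $u_j$ has a nonzero $v_1$-coordinate. Every series has a unique expansion in words in $q$ and the $v_\nu$. The $k$th term of (5) collects the words with exactly $k$ letters other than $q$. The term $k=n$ is

$$\phi_0(q)u_1\phi_1(q)\cdots u_n\phi_n(q),$$

which is nonzero exactly when the model is informative. It follows that $n'\ge n$, with equality if and only if $\theta'$ is informative. This proves the first assertions.

Write $H(t)=\sum_m H_mt^m$ and $U=\sum_\nu U_\nu v_\nu$, with real matrices $H_m,U_\nu$. By (5), each number

$$e_0^{\mathsf T}H_{m_0}U_{\nu_1}H_{m_1}\cdots U_{\nu_k}H_{m_k}e_n \tag{7}$$

is a coefficient of $F$, and so is the same for both models. Let $O$ have $i$th row $e_0^{\mathsf T}(H_0U_1)^i$, and let $C$ have $k$th column $(U_1H_0)^{n-k}e_n$. Both $H_0U_1$ and $U_1H_0$ are strictly upper triangular, with no zero on the first superdiagonal. Thus $O$ and $C$ are upper triangular and invertible. Equality of the numbers (7) gives

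$$O'H'(t)C'=OH(t)C,\qquad O'H_0'U_\nu'H_0'C'=OH_0U_\nu H_0C.$$

The first identity shows that the upper triangular matrices $O',C'$ are invertible too. Put $S=O'^{-1}O$ and $L=CC'^{-1}$. These have the stated first row and last column, and $H'=SHL$. Substituting $H_0'=SH_0L$ in the second identity and cancelling invertible factors gives $LU_\nu'S=U_\nu$. By (4),

$$\tilde G^{-1}=L(H'^{-1}+tZ)S=H^{-1}+tLZS=G^{-1}-tE.$$

Multiplying by $G$ on the left and by $\tilde G$ on the right completes the proof of (6).

(a) Since $E$ is strictly upper triangular, (6) gives $\tilde G_{ii}=\phi_i$. So $\phi_i'$ is a constant multiple of $\phi_i$. As $z_i\ne r_i$, this forces $r_i'=r_i$ and $z_i'=z_i$. The last claim is entry $(j-1,j)$ of $U=LU'S$.

(b) Divide the second identity of (6) by $t$ and let $t\to\infty$. Since $G$ and $\tilde G$ have finite limits,

$$G(\infty)\,E\,\tilde G(\infty)=0.$$

Both outer factors are triangular, with diagonal entries $\phi_i(\infty)=a_i^{MM}z_i/r_i$. Entry $(j-1,j)$ of the product is $\phi_{j-1}(\infty)E_{j-1,j}\phi_j(\infty)$, which gives the first claim. If no column is geometric, both outer factors are invertible, so $E=0$.

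(c) If $E=0$, then $\tilde G=G$, and $LZS=Z$ says that $\bar L\bar S=I$. If $L$ is diagonal, then so is $S$, and $G_{ik}'=S_{ii}G_{ik}L_{kk}$. We know that $L_{nn}=1$. If $L_{kk}=1$ for all $k\ge i$, then summing row $i$ at $t=1$ gives $S_{ii}=1$, and hence $L_{i-1,i-1}=1$ when $i\ge1$. By downward induction, $S=L=I$. □

Consequently, an informative model is identifiable if and only if no other informative model of its architecture, of any size, is equivalent to it.

We next determine how far $G$ fixes the transitions of a standard model. Put

$$x_j=z_{j-1}^{MD},\quad y_j=z_j^{DM}\quad(1\le j\le n),\qquad w_j=z_j^{DD}\quad(1\le j<n).$$

For $J\subseteq\{1,\dots,n\}$, let $(x_j^J,y_j^J)$ be $(y_j,x_j)$ if $j\in J$, and $(x_j,y_j)$ otherwise. Call $J$ *admissible* if the following hold.

- **(A1)** For each $j\in J$, we have $x_j\ne y_j$ and $\max(x_j,y_j)<\min(r_{j-1},r_j)$.
- **(A2)** For each $1\le j<n$, the multiset $\{x_j,w_j,y_{j+1}\}$ contains the multiset $\{x_j^J,y_{j+1}^J\}$.

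The empty set is always admissible. Given (A1), condition (A2) at $j$ amounts to the following.

| $J\cap\{j,j+1\}$ | Requirement |
|---|---|
| $\emptyset$ | none |
| $\{j\}$ | $w_j=y_j$ |
| $\{j+1\}$ | $w_j=x_{j+1}$ |
| $\{j,j+1\}$ | $\{y_j,x_{j+1}\}\subseteq\{x_j,w_j,y_{j+1}\}$ as multisets |

**Lemma 2.4.** *Let $\theta$ be a standard model with $n$ match states.*

*(a) For each admissible $J$, there is an equivalent standard model with the same $n$, the same emissions, and $(x_j',y_j')=(x_j^J,y_j^J)$ for all $j$.*

*(b) If a standard model $\theta'$ with $n$ match states has $G'=G$, then $J=\{j:x_j'\ne x_j\}$ is admissible, and $\theta$ and $J$ determine the transitions of $\theta'$. In particular, $J=\emptyset$ gives the transitions of $\theta$.*

*Proof.* (a) Define

$$\gamma_j=\frac{1-x_j^Jt}{1-x_jt}=\frac{1-y_jt}{1-y_j^Jt},\qquad T_i'=\operatorname{diag}(1,\gamma_i)^{-1}\,T_i\,\operatorname{diag}(1,\gamma_{i+1}), \tag{8}$$

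omitting the left factor for $i=0$ and the right factor for $i=n$. Each entry of $(1-r_it)T_i'$ is a polynomial of degree at most one. For the $MD$ and $DM$ entries this follows from the two expressions for $\gamma_j$, and for the $DD$ entry it follows from (A2). So $T_i'$ has the form (1), with $A_i'=A_i$.

By (A1), $\gamma_i$ and $\gamma_{i+1}$ are finite and positive at $1/r_i$. Taking residues there shows that $B_i'$ comes from $B_i$ by positive row and column scalings. We therefore have a positive system. The added factors cancel in (2) and in the product $T_0'(1)\cdots T_n'(1)$, so $h_0=1$. Lemma 2.1 gives the required model.

(b) The diagonal of $G$ gives $\phi_i'=\phi_i$, and so $r_i'=r_i$. Comparing the numerators of $G_{j-1,j}$ and of $G_{j-1,j+1}$ in (3) gives the multiset equalities

$$\{x_j',y_j'\}=\{x_j,y_j\},\qquad \{x_j',w_j',y_{j+1}'\}=\{x_j,w_j,y_{j+1}\}.$$

Hence $(x_j',y_j')=(x_j^J,y_j^J)$, and (A2) holds. The inequalities $x_j,x_j'<r_{j-1}$ and $y_j,y_j'<r_j$ give (A1).

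The ratio $T_{j-1}'^{MD}/T_{j-1}^{MD}$ equals $k_j\gamma_j$ for a constant $k_j>0$. The same entries of $G$ now show that $T_i'$ is given by (8) with $k_j\gamma_j$ in place of $\gamma_j$. Row $D$ of each $T_j'(1)$ sums to one, and this determines $k_n,k_{n-1},\dots,k_1$ in turn. By Lemma 2.1, the transfer matrices determine the transitions. □

### 2.3 The standard profile HMM with any number of match states

We first prove the main theorem, and then describe what can be recovered from an individual model.

**Theorem 2.5.** *Fix $n\ge1$ and any distributions $q,p_1,\dots,p_n$ on $\Sigma$. The standard profile HMM with these emissions is identifiable for almost every choice of transition probabilities if and only if $n\ge2$ and $p_j\ne q$ for every $j$.*

*When the condition holds, the exceptional transition probabilities lie in the zero set of a nonzero polynomial that depends only on $n$. When it fails, there is a nonempty open set of transition probabilities on which the model is equivalent to a different one with the same $n$ and the same emissions.*

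*Proof.* $\Leftarrow$: We specify the exceptional set, show that it is small, and then prove identifiability outside it.

*The exceptional set.* For $0<i<n$, write $\delta_i=T_i^{DD}$, $\alpha_i=T_i^{DM}$, and $\beta_i=T_i^{MD}$. At the two ends, write $T_0=(\alpha_0,\delta_0)$ and $T_n=(\beta_n,\delta_n)^{\mathsf T}$. These symbols name distinct entries of the transfer matrices, and

$$G_{0n}=\delta_0\cdots\delta_n,\qquad G_{0k}=\delta_0\cdots\delta_{k-1}\alpha_k\ \ (k<n),\qquad G_{mn}=\beta_m\delta_{m+1}\cdots\delta_n\ \ (m>0). \tag{9}$$

Our first requirement is:

- **(G1)** The numbers $z_i^{XY}$ are nonzero, pairwise distinct, and different from every $r_k$.

Under (G1), each $\delta_j$ has a single finite zero $\tau_j$. This is neither a pole of any transfer matrix nor a zero of any other entry. Define

$$\Lambda(s,t)=e_0^{\mathsf T}G(s)ZG(t)e_n=\sum_{m=1}^nG_{0,m-1}(s)\,G_{mn}(t). \tag{10}$$

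By (9), the $m$th summand vanishes at $(\tau_j,\tau_k)$ unless $k\le m\le j+1$. Therefore

$$\Lambda(\tau_j,\tau_k)=0\quad\text{whenever }k>j+1. \tag{11}$$

Our second requirement is that there be no other zeros of this kind:

- **(G2)** $\Lambda(\tau_j,\tau_k)\ne0$ for all $j,k\in\{0,\dots,n\}$ with $k\le j+1$.

*The exceptional set is small.* Conditions (G1) and (G2) ask that finitely many rational functions of the transitions be nonzero. It suffices to show that none of these functions vanishes identically. The remark after Lemma 2.1 provides a model satisfying (G1). Fix $k\le j+1$ and put $m=\max(k,1)$. Add a small constant $\eta$ to $\alpha_{m-1}$. This gives a positive system that still satisfies (G1) and has the same $\tau_i$. It changes $\Lambda(\tau_j,\tau_k)$ by

$$\eta\,\delta_0(\tau_j)\cdots\delta_{m-2}(\tau_j)\,\beta_m(\tau_k)\,\delta_{m+1}(\tau_k)\cdots\delta_n(\tau_k).$$

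The coefficient of $\eta$ is nonzero, because $j\ge m-1$ and $k\le m$. So some small $\eta$ gives $\Lambda(\tau_j,\tau_k)\ne0$. The rescaling of Lemma 2.1 only divides $\Lambda$ by $h_0$, so a standard model has this property too. Thus (G1) and (G2) hold outside the zero set of a nonzero polynomial, which does not involve the emissions.

*Identifiability.* Let $\theta$ be informative, with $n\ge2$, and satisfy (G1) and (G2). Let $\theta'$ be an equivalent standard model with at most $n$ match states. No column of $\theta$ is geometric, so Lemma 2.3 gives $G'=SGL$ and $LZS=Z$. Since $e_0^{\mathsf T}S=e_0^{\mathsf T}$ and $Le_n=e_n$, we obtain

$$G_{0n}'=G_{0n},\qquad \Lambda'=\Lambda.$$

The two models have the same $r_i$. Comparing the numerators of $G_{0n}$ therefore gives a permutation $\sigma$ of $\{0,\dots,n\}$ such that $\tau_j$ is the zero of $\delta'_{\sigma(j)}$. The derivation of (11) applies to $\theta'$, so $\Lambda(\tau_j,\tau_k)=0$ whenever $\sigma(k)>\sigma(j)+1$. By (G2),

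$$k\le j+1\quad\Longrightarrow\quad\sigma(k)\le\sigma(j)+1. \tag{12}$$

Applying (12) to consecutive indices in both orders gives $|\sigma(j+1)-\sigma(j)|=1$. So $\sigma$ is the identity or the reversal $j\mapsto n-j$. The reversal violates (12) at $(j,k)=(2,0)$. Hence $\tau_j$ is the zero of $\delta_j'$ for every $j$.

Row $0$ of $G'=SGL$ reads $G_{0k}'=\sum_{l\le k}G_{0l}L_{lk}$. Fix $k<n$, let $i$ be the least index with $L_{ik}\ne0$, and suppose that $i<k$. At $t=\tau_i$, the left side vanishes by (9), and so does every term with $l>i$. The remaining term $G_{0i}(\tau_i)L_{ik}$ is nonzero by (G1), a contradiction. Since also $Le_n=e_n$, the matrix $L$ is diagonal. By Lemma 2.3(c), $G'=G$ and the emissions agree.

Finally, since $n\ge2$, any nonempty $J$ meets some pair $\{j,j+1\}$ with $1\le j<n$. By the table, admissibility of $J$ would force two of the $z_i^{XY}$ to coincide, contrary to (G1). Lemma 2.4(b) now gives $\theta'=\theta$.

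$\Rightarrow$: First let $n=1$. Condition (A2) is then vacuous, so $\{1\}$ is admissible whenever it satisfies (A1). This is an open condition, and it can be met by the remark after Lemma 2.1. Lemma 2.4(a) supplies a different equivalent model.

Now suppose that $p_j=q$ for some $j$. Put $\Delta=\operatorname{diag}(t,1)$. Columns $j-1$ and $j$ enter (2) only through the product $T_{j-1}\Delta T_j$. Without deletion states the factors are scalars and can be exchanged, which accounts for the non-identifiability found in [8, Theorem 2.1]. Here they do not commute. We exchange their poles instead, using a degree-one factor of the kind familiar from the factorization of rational matrix functions [2].

Put $r=r_{j-1}$ and $s=r_j$. Write $B_{j-1}=bc^{\mathsf T}$ and $B_j=fg^{\mathsf T}$, where $b,f$ and $c,g$ are the probabilities of entering and leaving the two insertion states. Define

$$\rho=\frac{1-rt}{1-st},\qquad \xi=\Delta(1/s)f,\qquad \Pi=\frac{\xi c^{\mathsf T}}{c^{\mathsf T}\xi},\qquad \Gamma=I+(\rho-1)\Pi.$$

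Since $\Pi^2=\Pi$, we have $\Gamma^{-1}=I+(\rho^{-1}-1)\Pi$. The $(1,1)$ entry of $\Gamma^{-1}(\infty)$ is $1+(s/r-1)\Pi_{11}$, which is positive because $0<\Pi_{11}<1$. So there is a unique constant lower triangular matrix $K$, with unit diagonal, such that $K\Gamma^{-1}(\infty)$ is upper triangular. Put

$$\Omega=\Delta^{-1}K\Gamma^{-1}\Delta,\qquad T_{j-1}'=T_{j-1}\Gamma K^{-1},\qquad T_j'=\Omega T_j.$$

Then $T_{j-1}'\Delta T_j'=T_{j-1}\Delta T_j$. We check that, for $r\ne s$, the new factors have the form (1). From $c^{\mathsf T}\Pi=c^{\mathsf T}$ we obtain

$$T_{j-1}\Gamma=A_{j-1}+\frac{t}{1-st}\left(b+(s-r)\frac{A_{j-1}\xi}{c^{\mathsf T}\xi}\right)c^{\mathsf T}.$$

Thus $T_{j-1}'$ has the form (1), with loop probability $s$ and $\operatorname{rank}B_{j-1}'\le1$.

The $(1,2)$ entry of $K\Gamma^{-1}$ vanishes at $0$, and its $(2,1)$ entry vanishes at $\infty$. Conjugation by $\Delta$ divides the former by $t$ and multiplies the latter by $t$. Hence $\Omega$ is bounded at $\infty$, and its only pole is a simple one at $1/r$, with residue of rank one. Also $\Gamma^{-1}(1/s)\xi=0$, so $\Omega(1/s)f=0$. The pole of $T_j$ at $1/s$ therefore cancels in $\Omega T_j$. Thus $T_j'$ has the form (1), with loop probability $r$ and $\operatorname{rank}B_j'\le1$.

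The new matrices $A'$ and $B'$ are the values and derivatives of the new factors at $t=0$. They depend continuously on the transitions. When $r=s$ we have $\Gamma=K=\Omega=I$, and they equal the original matrices. So they have positive entries on an open neighborhood of the set $\{r=s\}$. Removing $\{r=s\}$ from this neighborhood leaves a nonempty open set on which we have a positive system with the same product (2) and with $h_0=1$. Lemma 2.1 gives an equivalent standard model, and it differs from the original because $r_{j-1}'=s\ne r$. □

The next theorem involves no genericity assumption. Let $\mathrm{Fib}_k$ denote the Fibonacci numbers, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

**Theorem 2.6.** *Let $\theta$ be an informative standard model with $n$ match states. Let $\mathcal E$ be the set of equivalent standard models that are informative or have at most $n$ match states.*

*(a) All models in $\mathcal E$ have the same $n$, the same $q$, the same $r_i$ and $z_i$, and the same line through $q$ and $p_j$ for each $j$.*

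*(b) If neither column $j-1$ nor column $j$ is geometric, they all have the same $p_j$.*

*(c) Suppose that no column is geometric and that $q,p_1,\dots,p_n$ are pairwise distinct. Then $\mathcal E$ consists of exactly one model for each admissible set, obtained by rescaling (8). In particular, $\theta$ is identifiable if and only if no nonempty interval of $\{1,\dots,n\}$ is admissible. Moreover $|\mathcal E|\le\mathrm{Fib}_{n+2}$, and this bound is attained for every $n$.*

*Proof.* Parts (a) and (b) follow directly from Lemma 2.3.

For (c), let $\theta'\in\mathcal E$. Lemma 2.3 gives $E=0$, $u_j'=u_j$, and $\bar S=\bar L^{-1}$. The identity $U=LU'S$ then says that $\bar L$ commutes with $\operatorname{diag}(u_1,\dots,u_n)$. The $u_j$ are distinct, so $\bar L$, and hence $L$, is diagonal. Thus $G'=G$. By Lemma 2.4, the map $\theta'\mapsto\{j:x_j'\ne x_j\}$ is a bijection from $\mathcal E$ to the admissible sets. The table shows that any maximal interval inside an admissible set is admissible, which gives the criterion for identifiability.

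To count admissible sets, encode $J$ as a binary string. For each $j<n$, at least one of the four patterns at positions $j,j+1$ is forbidden. Indeed, if $10$ and $01$ are both allowed, then $y_j=w_j=x_{j+1}$, and by (A1) this value differs from $x_j$ and from $y_{j+1}$. Then $11$ violates (A2).

Let $N_k$ count the strings of length $k$ that satisfy the conditions on the first $k$ positions. Suppose that the pattern $ab$ is forbidden at positions $k,k+1$. At most $N_k$ valid strings of length $k+1$ end in $1-b$. Those ending in $b$ have $k$th bit $1-a$, so there are at most $N_{k-1}$ of them. Since $N_0=1$ and $N_1\le2$, we get $N_n\le\mathrm{Fib}_{n+2}$.

For equality, choose $r_i=1/2$, $z_i^{MM}=1/4$, and $z_i^{XY}=-i$ for the other entries of $T_i$. The admissible sets are then those with no two consecutive elements, and there are $\mathrm{Fib}_{n+2}$ of them. □

By Lemma 2.4(a), the transitions in this last example give a non-identifiable model for any emissions. So "almost every" in Theorem 2.5 cannot be replaced by "every". For $n=1$, part (c) allows at most two models. This agrees with the two algebraic solutions found in [8, Theorem 2.3], and (A1) says when there is a second standard model.

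The hypothesis of (b) cannot be dropped. Suppose that $M_1$ and $D_1$ have the same transition probabilities, and that $M_0$ and $I_0$ both move to $(M_1,D_1,I_0)$ with probabilities $(m,d,r)$. Then column $0$ is geometric. The matrix $T_1$ has equal rows, so (2) depends on $T_0$ and $p_1$ only through $T_0^{MM}(q)p_1+T_0^{MD}(q)$. For each $0<\eta<rd$, the choice

$$T_0'=\frac{(m+\eta,\ d-\eta t)}{1-rt},\qquad p_1'=\frac{mp_1+\eta q}{m+\eta}$$

preserves this expression and defines a standard model. If $p_1\ne q$, we obtain a continuum of equivalent models with different match emissions.

### 2.4 No edges between insertion and deletion nodes

In a Plan 7 model, the off-diagonal entries of $G$ are positive constants. This leads to a simpler condition, which also covers $n=1$.

**Theorem 2.7.** *An informative Plan 7 model is identifiable unless there is an index $1\le j<n$ for which all of the following hold: column $j$ is geometric, $z_{j-1}=r_j$, and $q,p_1,\dots,p_{j+1}$ lie on one line. In particular, an informative Plan 7 model is identifiable for every choice of transitions if $n=1$, or if $q,p_1,p_2$ are not collinear.*

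*Proof.* Assume that there is no such index. Let $\theta'$ be an equivalent Plan 7 model with at most $n$ match states, and apply Lemma 2.3. We have $G=G(0)+t\Psi$, where $\Psi$ is diagonal with entries $\psi_i=B_i^{MM}/(1-r_it)$, and likewise for $G'$. Setting $t=0$ in (6) gives $\tilde G(0)=G(0)$, so (6) becomes

$$S^{-1}\Psi'L^{-1}-\Psi=GE\tilde G. \tag{13}$$

We show by induction on $j$ that, on the block with indices $0,\dots,j$, the matrices $S,L$ are diagonal and $E$ vanishes. All matrices are upper triangular, so our identities restrict to these blocks. The case $j=0$ is immediate.

Assume the claim for $j-1$. Rows $0,\dots,j-1$ and columns $1,\dots,j$ of $U=LU'S$ involve only the block of $L$ already known to be diagonal. As every $u_i'$ is nonzero and $e_0^{\mathsf T}S=e_0^{\mathsf T}$, the matrix $S$ is diagonal on $0,\dots,j$. Hence the only possibly nonzero entry of $E=Z-LZS$ on this block is $\epsilon=E_{j-1,j}$. For $i<j$, entry $(i,j)$ of (13) reads

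$$S_{ii}^{-1}\,\psi_i'\,(L^{-1})_{ij}=\epsilon\,G_{i,j-1}\,\phi_j. \tag{14}$$

If $\epsilon=0$, then $(L^{-1})_{ij}=0$ for all $i<j$, and the induction step is complete.

Suppose that $\epsilon\ne0$. Then $(L^{-1})_{ij}\ne0$ for all $i<j$. Since $L^{-1}e_n=e_n$, we have $j<n$. Taking $i=j-1$ in (14), and using $r_{j-1}'=r_{j-1}$, gives

$$(1-z_{j-1}t)(1-z_jt)=1-r_jt.$$

Because $z_j<r_j$, it follows that $z_j=0$ and $z_{j-1}=r_j$. Finally, entry $(i,j+1)$ of $L^{-1}U=U'S$ is

$$(L^{-1})_{ij}\,u_{j+1}=S_{i+1,j+1}\,u_{i+1}'.$$

By Lemma 2.3(a), $u_{i+1}'$ is proportional to $u_{i+1}$. So $u_1,\dots,u_{j+1}$ are all proportional, and $j$ satisfies the three excluded conditions. This contradiction completes the induction.

Lemma 2.3(c) now shows that $G'=G$ and that the emissions agree. The function $\phi_i=G_{ii}$ determines $a_i^{MM}$, $r_i$, and the product $a_i^{MI}a_i^{IM}$. Since $a_i^{IM}=1-r_i$, it determines all transitions out of $I_i$ and $M_i$. The transitions out of $D_j$ then follow from $G_{j-1,j}=a_{j-1}^{MD}a_j^{DM}$. □

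Exceptions do occur. Take $n=2$, $(r_0,r_1,r_2)=(\tfrac12,\tfrac14,\tfrac12)$, and

$$(a_0^{MM},a_0^{MI},a_0^{MD})=(\tfrac13,\tfrac16,\tfrac12),\qquad (a_1^{MM},a_1^{MI},a_1^{MD})=(\tfrac14,\tfrac1{12},\tfrac23),\qquad a_1^{DM}=a_2^{MM}=\tfrac23.$$

Then $H_{01}=t\phi_0\phi_1+\tfrac13=\phi_0$ and $H_{12}=t\phi_1\phi_2+\tfrac23=\phi_2$. With all functions evaluated at $q$, equation (5) becomes

$$F=H_{02}+\phi_0(u_1+u_2)\phi_2+\phi_0u_1\phi_1u_2\phi_2.$$

If $q,p_1,p_2$ are distinct and collinear, then exchanging $p_1$ and $p_2$ changes the model and leaves $F$ unchanged.

### 2.5 Estimating parameters from finite data

A standard minimum distance argument turns these results into consistent estimation, with no prior bound on $n$.

**Corollary 2.8.** *For each of the two architectures, there is an estimator from $N$ independent sequences with the following property. If the true model is informative and identifiable, the estimated number of match states is correct with probability tending to one, and all estimated parameters converge in probability to their true values.*

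*Proof.* Let $\mathcal K_m$ be the compact set of models with at most $m$ match states, all edge probabilities at least $1/m$, and $\|p_j-q\|_1\ge1/m$ for all $j$. Let $\hat P$ be the empirical distribution, and put $d(P,Q)=\sup_w|P(w)-Q(w)|$. Find the least $m$ for which $\mathcal K_m$ contains a model within distance $N^{-1/3}$ of $\hat P$, and return such a model. If there is no such $m$, return a fixed model.

The true model $\theta$ lies in some $\mathcal K_{m_0}$. Summing the variances of the $\hat P(w)$ gives $\mathbb E\,d(\hat P,P_\theta)^2\le1/N$. So with probability at least $1-N^{-1/3}$, the output lies in $\mathcal K_{m_0}$ and its distribution is within $2N^{-1/3}$ of $P_\theta$. String probabilities are continuous in the parameters. Hence every limit point of such outputs is informative and equivalent to $\theta$, and equals $\theta$ by Lemma 2.3 and identifiability. Compactness gives the convergence. □

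We make no claim that this estimator is efficient.

## 3 CONCLUSION

The criterion that Pattabiraman and Warnow found for models without deletion states also governs the standard profile HMM, provided that there are at least two match states and a null set of transitions is excluded. This holds for every choice of emissions, when competing models have no more match states than the true one. For informative models, we also determined parameters that can always be recovered. When the emissions are distinct and no column is geometric, the only ambiguity is an explicit exchange at the deletion states. In the core Plan 7 architecture this ambiguity disappears, and an informative model is identifiable unless three explicit coincidences occur together.

We have not classified the equivalent models at every parameter value. In particular, a full list remains open for standard models with repeated emissions or geometric columns, and for the Plan 7 models excluded by Theorem 2.7. Position-specific insertion distributions and local alignment are natural further cases.
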